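# Uncertainty Reduction in Nonparametric Adaptive Robust Control: Failure of Plug-in Radii and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** In nonparametric adaptive robust control, nature draws each observation from a law in a Wasserstein ball around the empirical distribution, and that observation is then used to recompute the ball. We study this feedback over long horizons, for time-averaged losses and balls without support constraints. First, if the radius is at least the 95% bootstrap radius, then nature can eventually prescribe all but an arbitrarily small expected fraction of the observations, within any fixed bounded set. This holds in every dimension, for every finite Wasserstein order and for every nonconstant historical sample. For bounded Lipschitz average losses, the value becomes as pessimistic as the deterministic worst case. Second, we attach a reproduction number $\mathcal R$ to a radius rule. For continuous, symmetric, homogeneous and nondegenerate rules, $\mathcal R>1$ makes the value of the average $p$th moment diverge, where $p$ is the Wasserstein order. For order one, a corresponding sensitivity bound with $\mathcal R<1$ gives value and regret bounds that are uniform in the horizon. Third, for the scalar Brownian bridge radius of Bayraktar and Chen at level $1-\alpha\ge0.785$, the worst value error over Lipschitz average losses has exact order $m^{-1/2}(1+T/m)^{\gamma-1}$. Here $m$ is the sample size, $T$ is the horizon, and $\gamma$ solves an explicit equation. At level 90%, $\gamma\approx2.08$. Deleting ten spacings at each end of the sample from the radius then restores the rate $m^{-1/2}$ for all horizons, and deleting nine does not.

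**Keywords:** adaptive robust control, model uncertainty, Wasserstein distance, bootstrap, Pólya urn, Yule process, regret.

**MSC2010:** 93E20, 93E35, 90C39, 62G09, 60J80.

### Contents

1. Introduction
2. Adaptive Robust Control over Long Horizons
   - 2.1 Radius Rules and Uncertainty Sets
   - 2.2 The Control Problem
   - 2.3 Long-Run Solution for Plug-in Radii
   - 2.4 Convergence Analysis
3. Adaptive Robust Control with the Brownian Bridge Radius
   - 3.1 Exact Rate of Convergence
   - 3.2 Corrected Radii
   - 3.3 Numerical Values

## 1 Introduction

In this paper we ask whether nonparametric adaptive robust control reduces model uncertainty. The adaptive robust framework was introduced in [BCC+19], for parametric models. It is a sequential game in which nature picks the law of the next observation from a confidence region that is updated with the data. Numerical methods were developed in [CL19], and a continuous time version in [BhC21]. Bayraktar and Chen [BC22] removed the parametric assumption. Their region is a Wasserstein ball around the empirical distribution, with a radius estimated from the current sample. They argue that the resulting problem approaches the problem with known law at the inverse square root of the sample size. They also argue, qualitatively, that it is preferable to robust control with a fixed ball.

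These arguments use the behavior of the balls under the true law. The Bellman equation, however, evaluates the future under nature's laws, and the observations that nature generates enter all later balls. Nature can therefore spend its current freedom on outliers that enlarge its future freedom. Once the horizon is long, this feedback decides whether the method works.

Our first result is a general obstruction. Take any finite-sample confidence bound of level at least 95% for the Wasserstein error of the empirical distribution, and replace the unknown law in that bound by the empirical one. We prove that nature can then take control of the noise, in every dimension and for every finite Wasserstein order. For bounded Lipschitz average losses, the long-run value is at least that of the deterministic worst-case game on any fixed ball, for every nonconstant historical sample (Theorem 2.6). The same holds for the radius of [BC22] at the 90% level used there.

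Our second result identifies the quantity that separates failure from success. For balls of order one, suppose that $k$ unit outliers in a large sample of size $n$ produce a radius of about $b(k)/n$, and put
$$\mathcal R=\sum_{k\ge1}\frac{b(k)}{k(k+1)}.$$
If $\mathcal R>1$ and the rule is regular and nondegenerate, the value of the average loss $|Z|$ grows polynomially with the horizon (Theorem 2.10). This divergence occurs for every plug-in radius of level above $1/e$. If $b$ bounds the sensitivity of the radius and $\mathcal R<1$, then the value error and the true regret of the optimal control are of the order of the radius plus the estimation error, uniformly in the horizon (Theorem 2.11).

Our third result determines the convergence rate for the radius of [BC22], for $\alpha\le0.215$ and Lipschitz average losses (Theorem 3.3). The square root rate holds exactly when the horizon $T$ is at most of the order of the sample size $m$. At level 90%, the value error tends to zero if and only if $T=o(m^{1.46\ldots})$. The worst-case expected radius at sample size $n$ grows like $n^{1.08\ldots}$, although the radius decays like $n^{-1/2}$ under the true law. We also find how much trimming repairs the method while preserving its asymptotic coverage (Theorem 3.5).

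Several ingredients come from earlier work. Sending a vanishing mass to infinity is a standard way to approach the supremum over a single Wasserstein ball (cf. [MK18]). With zero radius, nature's law is a Pólya urn [BM73], which also underlies the Bayesian control method of [CM20]. The link between urns and Yule processes is classical [AK68], and the weights defining $\mathcal R$ are those of the Yule–Simon law [Sim55]. An adversary who displaces a running mean by inserting points in a ball around it was analyzed, for anomaly detection, in [KL12]. Among recent works, [CFS26] proves convergence of online Wasserstein robust learning with a fixed radius and data from the true law, and [Yan26] compares rebuilt ambiguity sets with their Bayesian updates. We know of no earlier analysis of the feedback through the radius in adaptive robust control.

Our negative results concern undiscounted losses. They also use the fact that the balls carry no support constraint, as in [BC22], although the true law may have bounded support. They do not contradict the experiments of [BC22], in which the horizon is shorter than the historical sample.

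Sections 2.1 and 2.2 introduce the radius rules and the control problem. Section 2.3 proves the obstruction, and Section 2.4 the threshold. Section 3 treats the Brownian bridge radius and its corrections.

## 2 Adaptive Robust Control over Long Horizons

The observations $Z_1,Z_2,\dots$ take values in $\mathbb R^d$. Under the true measure $\mathbb P^*$ they are i.i.d. with a law $F^*$ that has a finite first moment. We index time by the sample size. The first $m\ge2$ observations are historical, there are $T\ge1$ decisions, and $N=m+T$. In the notation of [BC22], $m=t_0$. Our results also apply at later dates, with $m$ the current sample size and $T$ the remaining horizon.

We fix $p\in[1,\infty)$ and write $W_p$ for the Wasserstein distance of order $p$. Positive constants $c$ and $C$ may change from line to line.

### 2.1 Radius Rules and Uncertainty Sets

For $z\in(\mathbb R^d)^n$, let $\widehat F_z$ be its empirical distribution. A *radius rule* is a sequence of Borel maps $r_n:(\mathbb R^d)^n\to[0,\infty)$. It defines the uncertainty sets
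$$\mathcal C_n(z)=\{F:\ W_p(F,\widehat F_z)\le r_n(z)\}.$$
These sets are convex, because $W_p^p$ is convex in each argument. We abbreviate $\widehat F_{Z_{1:n}}$ to $\widehat F_n$ and $r_n(Z_{1:n})$ to $r_n$. A rule is *regular* if each $r_n$ is continuous, symmetric in the observations and positively homogeneous of degree one.

Let $\widetilde F_z$ be the empirical distribution of $n$ independent draws from $\widehat F_z$. The *bootstrap radius* of level $1-\alpha$ is
$$\beta_n(z)=\inf\{x:\ \mathbb P(W_p(\widetilde F_z,\widehat F_z)\le x)\ge1-\alpha\}.$$
We call $r$ a *plug-in rule of level $1-\alpha$* if $r_n\ge\beta_n$ for all $n$. To explain the name, suppose that
$$\mathbb P_F\big(W_p(\widehat F_n,F)\le\varrho_n(F)\big)\ge1-\alpha$$
for i.i.d. samples from every finitely supported $F$. Then $r_n(z)=\varrho_n(\widehat F_z)$ is a plug-in rule. An example is a moment bound from [FG15], combined with Markov's inequality and evaluated at the sample moments.

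Given a unit vector $\mathbf e$, we call $\langle\mathbf e,x\rangle$ the *height* of $x$.

**Lemma 2.1.** *The bootstrap rule is regular. If $\alpha\le0.05$, it also has the following properties.*

*(i) If two consecutive heights in $z$ differ by $\Delta>0$, then $n\beta_n(z)^p\ge\Delta^p$.*

*(ii) Let $\Delta>0$ and $(\Delta')^p=\Delta^p/2.72$. Suppose that exactly one point of $z$ has height $y$, that $k$ points have height $y-\Delta$ with $1\le k\le n/2$, and that all other heights are at most $y-\Delta-\Delta'$. If $n$ exceeds an absolute constant, then $n\beta_n(z)^p\ge2.73\,\Delta^p$.*

*Proof.* For each choice of resampled indices, $W_p(\widetilde F_z,\widehat F_z)$ is homogeneous in $z$ and 2-Lipschitz for the norm $\max_i|z_i|$. The quantile inherits both properties, and it is symmetric.

Consider disjoint open intervals of lengths $\Delta_i$ that contain no sample height. Let $k_i$ and $\widetilde k_i$ count the original and the resampled points above the $i$th interval. Every coupling moves mass at least $|\widetilde k_i-k_i|/n$ across that interval. Since $x\mapsto x^p$ is superadditive,
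$$nW_p(\widetilde F_z,\widehat F_z)^p\ge\sum_i\Delta_i^p\,|\widetilde k_i-k_i|.\tag{2.1}$$

For (i), we have $\widetilde k\sim\mathrm{Bin}(n,k/n)$ with $1\le k<n$. The ratios $\mathbb P(\widetilde k=k\pm1)/\mathbb P(\widetilde k=k)$ equal $k/(k+1)$ and $(n-k)/(n-k+1)$, and both are at least $1/2$. Hence $\mathbb P(\widetilde k\ne k)\ge1/2>\alpha$, which proves (i).

For (ii), let $X$ and $Y$ count the resampled points at heights $y$ and $y-\Delta$. The right side of (2.1) is
$$\Delta^p\big(|X-1|+|X+Y-k-1|/2.72\big).$$
As $2+2/2.72>2.73$, this is at least $2.73\Delta^p$ on the event
$$E=\{X\ge4\}\cup\{X=3,\ Y\notin[k-3,k-1]\}.$$
It suffices to show that $\mathbb P(E)>0.05$ for large $n$, uniformly in $1\le k\le n/2$. By passing to subsequences, we may assume that $k$ is constant or tends to infinity.

Given $X=3$, the law of $Y$ is $\mathrm{Bin}(n-3,k/(n-1))$. If $k\to\infty$, its variance diverges, so the probability of the three excluded values tends to zero. If $k$ is constant, that probability tends to $\mathbb P(k-3\le\mathrm{Poi}(k)\le k-1)$. For $k=1,\dots,6$ these limits are $0.368$, $0.406$, $0.423$, $0.415$, $0.400$, $0.384$, to three decimals. For $k\ge7$ they are at most $3/\sqrt{2\pi k}<0.46$, by Stirling's bound. Since $X$ converges in law to $\mathrm{Poi}(1)$,
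$$\liminf\mathbb P(E)\ge0.0189+0.0613\cdot0.54>0.05.\qquad\square$$

Now let $d=p=1$. Let $B$ be a Brownian bridge, and let $z_{(1)}\le\dots\le z_{(n)}$ be the order statistics. For an integer $\tau\ge0$ put
$$H_n^{[\tau]}(z)=\sum_{\tau<i<n-\tau}|B(i/n)|\,(z_{(i+1)}-z_{(i)}).$$
The *bridge rule* $r_n^{[\tau]}(z)$ is the $(1-\alpha)$-quantile of $H_n^{[\tau]}(z)/\sqrt n$. The rule of [BC22, (2.5)] is $r^{[0]}$. Throughout, $q$ is the $(1-\alpha/2)$-quantile of the standard normal law, and $\sigma(z)$ is the standard deviation of $\widehat F_z$.

**Lemma 2.2.** *Each bridge rule is regular, and $r_n^{[0]}(z)\ge q\,\sigma(z)/\sqrt n$.*

*Proof.* The variable $H_n^{[\tau]}(z)$ is continuous, symmetric and homogeneous in $z$. It either vanishes or has a strictly increasing distribution function on $[0,\infty)$. Its quantile is therefore unique, and hence continuous in $z$. Moreover,
$$H_n^{[0]}(z)=\int|B(\widehat F_z(u))|\,du\ge\Big|\int B(\widehat F_z(u))\,du\Big|.$$
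The last integral is centered Gaussian, and its variance is $\sigma(z)^2$ by Hoeffding's covariance identity. $\square$

### 2.2 The Control Problem

For a historical sample $z\in(\mathbb R^d)^m$, let $\mathcal Q_z$ be the set of laws $\mathbb Q$ of $(Z_n)$ such that $Z_{1:m}=z$ and, for every $n\ge m$, the conditional law $F_n$ of $Z_{n+1}$ given $Z_{1:n}$ lies in $\mathcal C_n(Z_{1:n})$ almost surely. The choice $F_n=\widehat F_n$ gives the Pólya urn, which we denote by $\mathbb U$.

A control $\varphi$ chooses actions $a_n=\varphi_n(Z_{1:n})$, $m\le n<N$, in a compact metric space $A$, with each $\varphi_n$ Borel. The loss is a continuous function $\Lambda(a_{m:N-1},z_{m+1:N})$, and $\Lambda^\varphi$ is its realized value. The terminal loss of a controlled system as in [BC22] has this form. Conversely, every such $\Lambda$ is a terminal loss once the state records the history. The *adaptive robust value* is
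$$V(\Lambda)=\inf_\varphi\sup_{\mathbb Q\in\mathcal Q_z}\mathbb E_{\mathbb Q}[\Lambda^\varphi].$$
We write $v(\Lambda,F)$ for the optimal value when future observations are i.i.d. with known law $F$.

Let $\mathcal L_T$ be the class of *Lipschitz average losses*, defined by
$$|\Lambda(a,x)-\Lambda(a,x')|\le\frac1T\sum_{n=m+1}^N|x_n-x_n'|.$$
Up to a constant factor, it contains the average Lipschitz cost of any system whose dynamics are uniformly contracting in the state and Lipschitz in the noise. It also allows decisions with permanent effects. The class $\mathcal B_T\subset\mathcal L_T$ of *bounded Lipschitz average losses* is defined by the same inequality with $\min(1,|x_n-x_n'|)$ in place of $|x_n-x'_n|$.

In the next two lemmas, $p=1$, $\Lambda\in\mathcal L_T$, and each $r_n$ is continuous with at most linear growth. In particular, every $Z_n$ is integrable under every $\mathbb Q\in\mathcal Q_z$. The Bellman equations are $V_N=\Lambda$ and
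$$V_n(a_{m:n-1},z_{1:n})=\min_{a_n\in A}\ \sup_{F\in\mathcal C_n(z_{1:n})}\int V_{n+1}(a_{m:n},z_{1:n},x)\,F(dx).\tag{2.2}$$
For a terminal loss and the rule $r^{[0]}$, they are the equations [BC22, (2.12)]. The following lemma is the dynamic programming principle of that paper, adapted to our class of losses.

**Lemma 2.3.** *We have $V(\Lambda)=V_m(z)$. Borel minimizers in (2.2) exist, and any control $\varphi^*$ formed from them is optimal.*

*Proof.* By optimal coupling,
$$\mathcal C_n(z)=\big\{\mathrm{Law}(z_\iota+r_n(z)\eta):\ \iota\text{ uniform on }\{1,\dots,n\},\ \mathbb E|\eta|\le1\big\},\tag{2.3}$$
where $\iota$ and $\eta$ may be dependent. The family of pairs $(\iota,\eta)$ does not depend on $z$.

Suppose that $V_{n+1}$ is lower semicontinuous with linear growth. By Fatou's lemma, the integral in (2.2) is lower semicontinuous for each pair. The supremum and $V_n$ are then lower semicontinuous with linear growth, and a Borel minimizer exists because $A$ is compact [BS78, Proposition 7.33]. By Lindelöf's theorem the supremum can be restricted to countably many pairs, which gives Borel $\varepsilon$-maximizers.

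Against any control, these maximizers yield an expected loss of at least $V_m-T\varepsilon$. Under $\varphi^*$, the process $V_n$ is a supermartingale for every $\mathbb Q\in\mathcal Q_z$. $\square$

**Lemma 2.4.** *For every law $F$ with a finite first moment,*
$$|V(\Lambda)-v(\Lambda,F)|\le\sup_{\mathbb Q\in\mathcal Q_z}\frac1T\sum_{n=m}^{N-1}\mathbb E_{\mathbb Q}W_1(F_n,F).$$

*Proof.* Let $v_n$ solve (2.2) with the ball replaced by $\{F\}$. By induction, $v_n$ is continuous and $1/T$-Lipschitz in each observation. Thus every control satisfies $\mathbb E_{\mathbb Q}[v_{n+1}\mid Z_{1:n}]\ge v_n-W_1(F_n,F)/T$. A control that attains the minima defining $v_n$ also satisfies $\mathbb E_{\mathbb Q}[v_{n+1}\mid Z_{1:n}]\le v_n+W_1(F_n,F)/T$. Summing over $n$ proves the claim. $\square$

### 2.3 Long-Run Solution for Plug-in Radii

In this subsection we assume one of the following conditions.

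- **(A)** The rule is a plug-in rule of level at least $0.95$, with arbitrary $d$ and $p$.
- **(B)** We have $d=p=1$ and $r_n(z)\ge1.61\,\sigma(z)/\sqrt n$ for all $n$ and $z$.

By Lemma 2.2, the rule of [BC22] satisfies (B) whenever $\alpha\le0.1$.

Nature's strategy is to resample the data, except that a draw of the current record is replaced by a new record. About $\log n$ records occur among $n$ observations. If each record multiplies the $p$th power of the scale by more than $e$, that power grows faster than $n$. Under (A) or (B), nature can afford the factor $2.72$ and keep a reserve.

**Proposition 2.5.** *Assume (A) or (B). Let $z$ be nonconstant, and let $K,\varepsilon>0$. There is $n_1$ with the following property. For any Borel maps $\zeta_n:(\mathbb R^d)^n\to\{|x|\le K\}$, some $\mathbb Q\in\mathcal Q_z$ satisfies*
$$\mathbb Q\big(Z_{n+1}\ne\zeta_n(Z_{1:n})\big)\le\varepsilon\qquad\text{for all }n\ge n_1.$$

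*Proof.* *Step 1: construction.* Choose $\mathbf e$ so that the historical heights are not all equal, and let $x_0$ be a highest historical point. There is $c_0>0$ such that $nr_n^p\ge c_0$ on every sample obtained from $z$ by adding copies of historical points and points higher than $x_0$. Under (A) this is Lemma 2.1(i). Under (B) it holds because $n\sigma^2$, the sum of squared deviations, cannot decrease when a point is added.

Fix a large integer $M\ge6/\varepsilon$, and for $j\ge1$ put
$$x_j=x_0+\lambda\,2.72^{j/p}\,\mathbf e,\qquad\Delta_j=|x_j-x_{j-1}|.$$
Here $\lambda>0$ is so small that $\Delta_j^p\le c_0$ for $j\le M+1$. Note that $\Delta_{j+1}^p=2.72\Delta_j^p$ for $j\ge2$. Let $K'$ be the largest of $K$, the numbers $|z_i|$, and $|x_1|,\dots,|x_M|$.

Let $\iota_n$, $n\ge m$, be independent, with $\iota_n$ uniform on $\{1,\dots,n\}$. We call $\iota_n$ the parent of the index $n+1$. The following objects depend only on these draws.

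- The *leader* is initially an index of $x_0$. Whenever the leader is drawn, its child becomes the leader. Let $j_n$ be the number of changes of leader up to sample size $n$.
- The $M$th new leader and all its descendants are *marked*.
- The time $n$ is *rich* if $j_n>M$, $\langle\mathbf e,x_{j_n-2}\rangle\ge K$ and $\Delta_{j_n}^p\ge100(2K')^pn$.
- The time $\nu$ is the first $n$ at which more than $n/2$ indices are marked.

For $n<\nu$ define
$$Z_{n+1}=\begin{cases}x_{j_n+1}&\text{if $\iota_n$ is the leader},\\ \zeta_n(Z_{1:n})&\text{if $n$ is rich and $\iota_n$ is unmarked},\\ Z_{\iota_n}&\text{otherwise}.\end{cases}$$
The cases are disjoint, since the leader is marked at rich times. For $n\ge\nu$ put $Z_{n+1}=Z_{\iota_n}$. Let $\mathbb Q$ be the law of $(Z_n)$.

*Step 2: admissibility.* Since the balls are convex, it suffices to check the conditional law $F_n'$ of $Z_{n+1}$ given the earlier draws. There is nothing to check for $n\ge\nu$. Let $n<\nu$ and $j=j_n$. Unmarked observations have norm at most $K'$, so coupling $Z_{n+1}$ with $Z_{\iota_n}$ gives
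$$nW_p(F_n',\widehat F_n)^p\le\Delta_{j+1}^p+n(2K')^p\,\mathbf 1_{\{n\text{ is rich}\}}.\tag{2.4}$$
If $j\le M$, no time has yet been rich, and the right side is at most $c_0\le nr_n^p$. If $j>M$, the right side is at most $2.73\Delta_j^p$. It remains to show that $nr_n^p\ge2.73\Delta_j^p$ in this case.

Assume (A). Every value produced by a map $\zeta$ so far has height at most that of $x_{j-2}$, by the definition of a rich time. Hence the only observations above that height are the leader, at $x_j$, and the observations at $x_{j-1}$. The latter are marked, so their number is between $1$ and $n/2$. Since $n>M$, Lemma 2.1(ii) applies if $M$ is large.

Assume (B). The sample contains $x_1,\dots,x_j$, so
$$n\sigma^2\ge\lambda^2\Big(\sum_{i=1}^j2.72^{2i}-\frac1j\Big(\sum_{i=1}^j2.72^i\Big)^2\Big).$$
The ratio of the right side to $\Delta_j^2$ does not depend on $\lambda$. As $j\to\infty$, it tends to $(1-2.72^{-2})^{-1}(1-2.72^{-1})^{-2}>1.7^2$. For large $M$ we obtain $nr_n\ge1.61\cdot1.7\,\Delta_j>2.73\Delta_j$.

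*Step 3: probability of success.* From the time the first mark appears, the fraction of marked indices is a martingale with initial value at most $1/M$. Therefore $\mathbb P(\iota_n\text{ is marked})\le1/M$, and $\mathbb P(\nu<\infty)\le2/M$ by the maximal inequality.

Changes of leader are independent events with probabilities $1/n$. By Chebyshev's inequality, $j_n/\log n\to1$ in probability. Since $\log2.72>1$, the probability that $n$ is rich tends to one. Consequently,
$$\mathbb Q\big(Z_{n+1}\ne\zeta_n(Z_{1:n})\big)\le3/M+\mathbb P(n\text{ is not rich})\le\varepsilon$$
for all $n$ beyond a time $n_1$ that does not depend on the maps $\zeta_n$. $\square$

The value of the deterministic worst-case game with noise bounded by $K$ is
$$w_K(\Lambda)=\min_{a_m}\max_{|z_{m+1}|\le K}\cdots\min_{a_{N-1}}\max_{|z_N|\le K}\Lambda.$$
It does not involve the historical data.

**Theorem 2.6.** *Assume (A) or (B). For every nonconstant historical sample and every $K>0$,*
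$$\liminf_{T\to\infty}\ \inf_{\Lambda\in\mathcal B_T}\big(V(\Lambda)-w_K(\Lambda)\big)\ge0.$$
*Moreover, $V(\Lambda)-w_K(\Lambda)\to0$ uniformly over those $\Lambda\in\mathcal B_T$ that depend on each observation only through its projection onto $\{|x|\le K\}$.*

*Proof.* Put $y_N=\Lambda$ and $y_n=\min_{a_n}\max_{|z_{n+1}|\le K}y_{n+1}$, on arbitrary histories. These functions are continuous, and changing one observation changes them by at most $1/T$.

Fix a control, and let $\zeta_n$ be a Borel maximizer of $y_{n+1}$ given the history and the action $a_n$. Then $y_{n+1}\ge y_n$ if $Z_{n+1}=\zeta_n(Z_{1:n})$, and $y_{n+1}\ge y_n-1/T$ in any case. Proposition 2.5 gives $\mathbb Q\in\mathcal Q_z$ with
$$\mathbb E_{\mathbb Q}\Lambda^\varphi\ge w_K(\Lambda)-\varepsilon-n_1/T.$$
Since $n_1$ does not depend on $\varphi$, $\Lambda$ or $T$, the first claim follows. For the losses in the second claim, the minimizers of the deterministic game guarantee $\Lambda\le w_K(\Lambda)$ on every path. $\square$

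**Remark 2.7.** The decisions are affected as well as the value. Let $F^*$ be supported in the unit ball, let $A=[0,1]$, and put
$$\Lambda=0.99(1-a_m)+\frac{a_m}T\sum_{n=m+1}^N\min\big(1,(|z_n|-1)^+\big).$$
The action $a_m=1$ has zero true loss. By Theorem 2.6, its worst-case expected loss tends to one. So for any nonconstant sample, however large, the adaptive robust controller pays $0.99$ once the horizon is long enough. The proof needs very long horizons. Section 3 gives sharp horizons for the class $\mathcal L_T$.

### 2.4 Convergence Analysis

Fix a unit vector $\mathbf e$, and let $\mathbf e^{n,k}$ be the sample of $k$ copies of $\mathbf e$ and $n-k$ zeros. The *profile* of a regular rule is
$$b_n(k)=n\,r_n(\mathbf e^{n,k})^p.$$
For a nonnegative sequence $b$ with $b(0)=0$, and for $\theta>0$, define
$$\mathcal R_b(\theta)=\sum_{k\ge1}\frac{(k-1)!\ b(k)}{(1+\theta)\cdots(k+\theta)},\qquad\mathcal R_b=\mathcal R_b(1)=\sum_{k\ge1}\frac{b(k)}{k(k+1)}.$$
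We call $\mathcal R_b$ the *reproduction number*. Informally, it is the further displacement of the sample mean that one outlier allows through later radii, per unit of displacement that the outlier causes directly.

Under the urn, the number of copies of an observation has the transition operator
$$P_nf(k)=f(k)+\tfrac kn\big(f(k+1)-f(k)\big),\qquad0\le k\le n.$$
We need two preparatory lemmas.

**Lemma 2.8.** *If $\mathcal R_b(\theta)<\infty$, there is $\psi\ge0$ with $\psi(0)=0$, $\psi(1)=\mathcal R_b(\theta)$ and*
$$P_n\psi+b/n=(1+\theta/n)\psi\qquad\text{for all }n,\tag{2.5}$$
*which has the following properties.*

*(i) If $b$ vanishes beyond some integer, then $\psi$ vanishes beyond the same integer.*

*(ii) If $b(k)\le q\sqrt k$ for all $k$ and $\theta>1/2$, then $\psi(k)\le q\sqrt k/(\theta-1/2)$.*

*(iii) Suppose that $b$ is nondecreasing, and that either $\theta\le1$ or $b$ is subadditive. Then $b\le\theta\psi$ and $0\le\psi(k+1)-\psi(k)\le\psi(1)$.*

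*Proof.* Let $Y^k$ be a Yule process started from $k$, which jumps from $j$ to $j+1$ at rate $j$. For $k\ge1$ put
$$\psi(k)=\int_0^\infty e^{-\theta s}\,\mathbb E\,b(Y_s^k)\,ds=\sum_{j\ge k}\frac{b(j)}{j+\theta}\prod_{i=k}^{j-1}\frac i{i+\theta}.$$
The series gives (i), the value of $\psi(1)$, and the identity $(k+\theta)\psi(k)=b(k)+k\psi(k+1)$, which is (2.5). Property (ii) follows from $\mathbb EY_s^k=ke^s$ and Jensen's inequality.

If $b$ is nondecreasing, then so is $\psi$, and $\psi\ge b/\theta$. If $b$ is subadditive, then $\psi(k+1)\le\psi(k)+\psi(1)$, because $Y^{k+1}$ is distributed as an independent sum of $Y^k$ and $Y^1$. If $\theta\le1$, the identity gives $\psi(k+1)-\psi(k)\le\psi(k)/k$. Thus $\psi(k)/k$ is nonincreasing, and it is at most $\psi(1)$. $\square$

**Lemma 2.9.** *Let $r$ be regular. Let $G_N:(\mathbb R^d)^N\to\mathbb R$ be continuous, symmetric and positively homogeneous of degree $p$. Put $g_N(k)=G_N(\mathbf e^{N,k})$, and for $1\le k\le n<N$ put*
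$$g_n(k)=\mathcal K_ng_{n+1}(k),\qquad\mathcal K_nf(k):=P_nf(k)+\frac{b_n(k)}nf(1).$$
*Then*
$$\sup_{\mathbb Q\in\mathcal Q_z}\mathbb E_{\mathbb Q}G_N\ \ge\ \mathbb E_{\mathbb U}G_N+\sum_{n=m}^{N-1}g_{n+1}(1)\,\mathbb E_{\mathbb U}r_n^p.\tag{2.6}$$

*Proof.* Define, backward in $n$,
$$G_n(x)=\frac1n\sum_{i=1}^nG_{n+1}(x,x_i)+G_{n+1}(\mathbf e^{n+1,1})\,r_n(x)^p.$$
Each $G_n$ is continuous, symmetric and homogeneous of degree $p$, and $G_n(\mathbf e^{n,k})=g_n(k)$. The right side of (2.6) equals $G_m(z)$.

Fix $x\in(\mathbb R^d)^n$ and put $\pi_L=r_n(x)^p/(L+\max_i|x_i|)^p$. For large $L$, the law $F^L=(1-\pi_L)\widehat F_x+\pi_L\delta_{L\mathbf e}$ belongs to $\mathcal C_n(x)$. Since $G_{n+1}(x,L\mathbf e)=L^pG_{n+1}(x/L,\mathbf e)$, we have
$$\int G_{n+1}(x,y)\,F^L(dy)\to G_n(x)\qquad\text{as }L\to\infty.$$
The laws $F^L$ have finite support. Starting from $z$, choose $L$ at each node of the resulting finite tree so that the error is at most $\varepsilon$, and use the urn after time $N$. This gives $\mathbb Q\in\mathcal Q_z$ with $\mathbb E_{\mathbb Q}G_N\ge G_m(z)-T\varepsilon$. $\square$

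The operators $\mathcal K_n$ are linear and order preserving. We can now treat the two sides of the threshold.

**Theorem 2.10.** *(i) Let $r$ be regular, put $b(k)=\liminf_nb_n(k)$, and assume $\mathcal R_b>1$. There is $\delta>0$ with the following property. If the historical sample $z$ satisfies $\mathbb E_{\mathbb U}r_n>0$ for infinitely many $n$, then for some $c>0$ and all large $T$,*
$$\sup_{\mathbb Q\in\mathcal Q_z}\mathbb E_{\mathbb Q}\Big[\frac1T\sum_{n=m+1}^N|Z_n|^p\Big]\ge cT^\delta.\tag{2.7}$$

*(ii) Let $r$ be any plug-in rule of level $1-\alpha>1/e$, and let $z$ be nonconstant. Then (2.7) holds with $\delta$ depending only on $\alpha$. Moreover, $\sup_{\mathbb Q\in\mathcal Q_z}\mathbb E_{\mathbb Q}r_N^p\ge cT^\delta$ for all large $T$.*

*Proof.* (i) Put $\widetilde b(k)=(1-1/K)\min(b(k),K)\mathbf 1_{\{k\le K\}}$, with an integer $K$ so large that $\mathcal R_{\widetilde b}>1$. There is $n_0$ such that $b_n\ge\widetilde b$ for $n\ge n_0$. The function $\mathcal R_{\widetilde b}(\cdot)$ is continuous and decreases to zero, so it equals one at some $\theta>1$.

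Let $\psi$ be given by Lemma 2.8 for $\widetilde b$ and $\theta$. By (2.5), $\mathcal K_n\psi\ge(1+\theta/n)\psi$ for $n\ge n_0$. Take $G_N(x)=\sum_i|x_i|^p$. Since $\psi$ has finite support, $g_N(k)=k\ge c\psi(k)$. By backward induction,
$$g_n(1)\ge c\prod_{j=n}^{N-1}(1+\theta/j)\ge c\,(N/n)^\theta,\qquad n_0\le n\le N.$$
All terms on the right side of (2.6) are nonnegative. Keeping one fixed $n\ge\max(m,n_0)$ with $\mathbb E_{\mathbb U}r_n>0$ gives $\sup_{\mathbb Q}\mathbb E_{\mathbb Q}G_N\ge cN^\theta$. This proves (2.7) with $\delta=\theta-1$.

(ii) Larger radii give a larger set $\mathcal Q_z$, so we may take $r=\beta$. For every $d$ and $p$, the profile $b_n(k)$ is the $(1-\alpha)$-quantile of $|\mathrm{Bin}(n,k/n)-k|$. We have
$$\mathbb P\big(\mathrm{Bin}(n,k/n)=k\big)\to e^{-k}k^k/k!\le1/e<1-\alpha.\tag{2.8}$$
Hence $b(k)\ge1$ for all $k\ge1$. Also $b(k)\ge2$ for large $k$, because $\mathbb P(|\mathrm{Poi}(k)-k|\le1)\to0$. Since $\sum_k1/(k(k+1))=1$, we get $\mathcal R_b>1$.

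With positive probability the urn copies only $z_1$ up to time $n$. On this event the number $k\ge1$ of points different from $z_1$ stays fixed, so $\beta_n>0$ for large $n$ by (2.8). Thus (i) applies.

Finally, $\widetilde b$ is positive on $\{1,\dots,K\}$, so $b_N\ge\widetilde b\ge c\psi$ for $N\ge n_0$. The argument of (i) therefore also applies to $G_N=N\beta_N^p$, which proves the last claim. $\square$

For $I\subset\{1,\dots,n\}$ and $y\in\mathbb R^d$, let $x+y\mathbf 1_I$ be the sample $x$ with the observations in $I$ shifted by $y$.

**Theorem 2.11.** *Let $p=1$. Suppose that some sequence $b$ with $\mathcal R_b<1$ satisfies*
$$|r_n(x+y\mathbf 1_I)-r_n(x)|\le|y|\,\frac{b(|I|)}n\qquad\text{for all }n\ge m\text{ and all }x,y,I.\tag{2.9}$$
*Suppose also that $\mathbb E^*[r_n+W_1(\widehat F_n,F^*)]\le C_0n^{-s}$ for $n\ge m$, where $0<s\le1$. Then, for every $T$, every $\Lambda\in\mathcal L_T$ and every $\varphi^*$ as in Lemma 2.3,*
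$$\mathbb E^*|V(\Lambda)-v(\Lambda,F^*)|\le\frac{C_0\,m^{-s}}{s(1-\mathcal R_b)},\qquad\mathbb E^*\Lambda^{\varphi^*}-v(\Lambda,F^*)\le\frac{2C_0\,m^{-s}}{s(1-\mathcal R_b)}.$$

*Proof.* By (2.9), each $r_n$ with $n\ge m$ is Lipschitz, so Lemma 2.3 applies. Take $\psi$ from Lemma 2.8 with $\theta=1$, and put
$$L_n(k)=\frac N{Tn}\Big(k+\frac{\psi(k)}{1-\mathcal R_b}\Big).$$
Then $L_n(1)=N/(Tn(1-\mathcal R_b))$, and (2.5) gives
$$L_n=P_nL_{n+1}+\frac bn\,L_{n+1}(1).\tag{2.10}$$

We claim that, for fixed past actions $a$,
$$|V_n(a,x+y\mathbf 1_I)-V_n(a,x)|\le|y|\,L_n(|I|).$$
This holds for $n=N$. Assume it for $n+1$, put $x'=x+y\mathbf 1_I$ and $k=|I|$, and fix an action and a pair $(\iota,\eta)$ in (2.3). We compare the expectations of $V_{n+1}$ at $(x',x'_\iota+r_n(x')\eta)$ and at $(x,x_\iota+r_n(x)\eta)$.

Replacing $r_n(x')$ by $r_n(x)$ moves only the last observation. By (2.9), this changes the expectation by at most $|y|L_{n+1}(1)b(k)/n$. The two samples then differ by the shift $y$ on $k+\mathbf 1_{\{\iota\in I\}}$ observations, which contributes at most $|y|P_nL_{n+1}(k)$. Taking the supremum and the minimum in (2.2), and using (2.10), proves the claim.

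It follows that replacing any $F\in\mathcal C_n(Z_{1:n})$ by $F^*$ changes the integral in (2.2) by at most
$$\xi_n=L_{n+1}(1)\big(r_n+W_1(\widehat F_n,F^*)\big).$$
Hence $V_n\le\mathbb E^*[V_{n+1}\mid Z_{1:n}]+\xi_n$ under every control, and $V_n\ge\mathbb E^*[V_{n+1}\mid Z_{1:n}]-\xi_n$ under $\varphi^*$. With $\Xi=\sum_{n=m}^{N-1}\mathbb E^*[\xi_n\mid Z_{1:m}]$, summation gives
$$V(\Lambda)-\Xi\le v(\Lambda,F^*)\le\mathbb E^*[\Lambda^{\varphi^*}\mid Z_{1:m}]\le V(\Lambda)+\Xi.$$

By Bernoulli's inequality, $s\,n^{-s}/(n+1)\le n^{-s}-(n+1)^{-s}$. Therefore
$$\mathbb E^*\Xi\le\frac{C_0\,m^{-s}}{s(1-\mathcal R_b)}\cdot\frac NT\big(1-(m/N)^s\big)\le\frac{C_0\,m^{-s}}{s(1-\mathcal R_b)},$$
and both bounds follow. $\square$

**Remark 2.12.** Let $p=1$, and suppose that each $r_n$ is a seminorm, invariant under permutations of the sample and orthogonal maps of $\mathbb R^d$. The triangle inequality gives (2.9) with $b_n$ in place of $b$. If $b_n\le b$ and $b_n\to b$ pointwise, then Theorems 2.10 and 2.11 involve the same number $\mathcal R_b$, and the threshold is exactly one. For example, the scalar rule $q\sigma(z)/\sqrt n$ has
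$$\mathcal R_b=q\sum_{k\ge1}\frac1{\sqrt k\,(k+1)}\approx1.86\,q.$$
Deterministic radii satisfy (2.9) with $b=0$. We do not treat the critical case $\mathcal R_b=1$.

## 3 Adaptive Robust Control with the Brownian Bridge Radius

In this section $d=p=1$ and $\alpha\le0.215$, so that $q>1$. For a distribution function $F$ put
$$J(F)=\int\sqrt{F(1-F)}\,du,\qquad D(F)=\int F(1-F)\,du.$$
We assume that $F^*$ is not a point mass and that $J(F^*)<\infty$. The latter is the standing assumption of [BC22]. Since $W_1$ is the $L^1$ distance between distribution functions, Jensen's inequality and a direct computation give
$$\mathbb E^*W_1(\widehat F_n,F^*)\le\frac{J(F^*)}{\sqrt n},\qquad\mathbb E^*J(\widehat F_n)\le J(F^*),\qquad\mathbb E^*D(\widehat F_n)=\frac{n-1}nD(F^*).\tag{3.1}$$
From now on, $c$ and $C$ depend only on $\alpha$ and $\tau$.

The profile of $r^{[\tau]}$ and its limit are
$$b_n(k)=q\sqrt{k(1-k/n)}\ \mathbf 1_{\{\tau<k<n-\tau\}},\qquad b(k)=q\sqrt k\ \mathbf 1_{\{k>\tau\}}.$$
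The $k$th weight in $\mathcal R_b(\theta)$ is asymptotic to $\Gamma(1+\theta)k^{-1-\theta}$. Hence $\mathcal R_b(\theta)$ decreases continuously from $\infty$ to $0$ on $(1/2,\infty)$, and there is a unique $\gamma_\tau>1/2$ with
$$q\sum_{k>\tau}\frac{(k-1)!\,\sqrt k}{(1+\gamma_\tau)\cdots(k+\gamma_\tau)}=1.\tag{3.2}$$
We write $\gamma=\gamma_0$. For $\tau=0$ we have $\mathcal R_b>q>1$, so $\gamma>1$.

### 3.1 Exact Rate of Convergence

We use the following theorem of Székely and Bakirov [SB03]. If $S$ is a nonnegative quadratic form in centered jointly Gaussian variables with $\mathbb ES=1$, then $\mathbb P(S\ge q^2)\le\alpha$ for every $0<\alpha\le0.215$. This is the source of our restriction on $\alpha$.

**Lemma 3.1.** *For every $z\in\mathbb R^n$,*
$$r_n^{[\tau]}(z)\le\frac qn\sum_{\tau<i<n-\tau}\sqrt{\frac{i(n-i)}n}\,(z_{(i+1)}-z_{(i)})\le\frac{q\,J(\widehat F_z)}{\sqrt n}.$$

*Proof.* Write $H_n^{[\tau]}(z)/\sqrt n=\sum_it_i|\xi_i|$, where the $\xi_i$ are jointly Gaussian standard normal variables and $t_i\ge0$. The middle expression above equals $qt$, where $t=\sum_it_i$. If $t>0$, Jensen's inequality gives
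$$\Big(\frac1t\sum_it_i|\xi_i|\Big)^2\le\frac1t\sum_it_i\xi_i^2.$$
The right side is a nonnegative quadratic form with mean one, so the quoted theorem gives the first inequality. The second follows by extending the sum to $1\le i<n$. $\square$

Under the urn, $\widehat F_n(u)$ is a martingale, and the expectation of $\widehat F_n(u)(1-\widehat F_n(u))$ is multiplied by $1-(n+1)^{-2}$ at step $n$. The product of these factors over $n\ge m$ is $m/(m+1)$. In particular, the variance of $\widehat F_n(u)$ is at most $\widehat F_z(u)(1-\widehat F_z(u))/(m+1)$. Thus
$$\mathbb E_{\mathbb U}D(\widehat F_n)\ge\tfrac12D(\widehat F_z),\qquad\mathbb E_{\mathbb U}W_1(\widehat F_n,\widehat F_z)\le J(\widehat F_z)/\sqrt m.\tag{3.3}$$

The next proposition bounds what nature can achieve with any strategy.

**Proposition 3.2.** *Let $r=r^{[\tau]}$, where $\tau=0$ or $\gamma_\tau<1$. For every $\mathbb Q\in\mathcal Q_z$ and $n\ge m$,*
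$$\mathbb E_{\mathbb Q}r_n\le\frac{CJ(\widehat F_z)}{\sqrt m}\Big(\frac nm\Big)^{\gamma_\tau-1},\qquad\mathbb E_{\mathbb Q}W_1(F_n,\widehat F_z)\le\frac{CJ(\widehat F_z)}{\sqrt m}\Big(\frac nm\Big)^{(\gamma_\tau-1)^+}.$$

*Proof.* Take $\psi$ from Lemma 2.8 with $\theta=\gamma_\tau$. Then $\psi(1)=1$, and parts (ii) and (iii) of that lemma apply. Let $u_0$ be a median of $z$. Among the first $n$ observations, let $k_n(u)$ count those greater than $u$ if $u\ge u_0$, and those at most $u$ if $u<u_0$. Put
$$M_n=\int\psi(k_n(u))\,du.$$
Between the $i$th and $(i+1)$st order statistics, $k_n(u)$ equals $i$ or $n-i$. So Lemma 3.1 and the bound $b\le\gamma_\tau\psi$ give
$$r_n\le\frac1n\int b(k_n(u))\,du\le\frac{\gamma_\tau M_n}n.\tag{3.4}$$

Given $Z_{1:n}$, the increment $k_{n+1}(u)-k_n(u)$ is a Bernoulli variable whose mean differs from $k_n(u)/n$ by $|F_n(u)-\widehat F_n(u)|$. The integral of this difference is at most $r_n$, and the increments of $\psi$ lie in $[0,1]$. By (2.5) and (3.4),
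$$\mathbb E_{\mathbb Q}[M_{n+1}\mid Z_{1:n}]\le\int P_n\psi(k_n(u))\,du+r_n\le(1+\gamma_\tau/n)M_n.$$
Since $k_m(u)\le m/2$, we have $k_m(u)\le2m\widehat F_z(u)(1-\widehat F_z(u))$. Lemma 2.8(ii) then gives $M_m\le C\sqrt m\,J(\widehat F_z)$. Iterating and using (3.4) proves the first bound.

For the second, fix $n$ and define
$$\Phi_n(x)=W_1(\widehat F_x,\widehat F_z),\qquad\Phi_j(x)=\frac1j\sum_{i=1}^j\Phi_{j+1}(x,x_i),\quad m\le j<n.$$
By backward induction, $\Phi_j$ is $1/j$-Lipschitz for the $\ell^1$ norm on $\mathbb R^j$, since $(1+1/j)/(j+1)=1/j$. Hence $\mathbb E_{\mathbb Q}[\Phi_{j+1}\mid Z_{1:j}]\le\Phi_j+r_j/(j+1)$. Also $\Phi_m(z)=\mathbb E_{\mathbb U}W_1(\widehat F_n,\widehat F_z)$. By (3.3) and the triangle inequality,
$$\mathbb E_{\mathbb Q}W_1(F_n,\widehat F_z)\le\mathbb E_{\mathbb Q}r_n+\frac{J(\widehat F_z)}{\sqrt m}+\sum_{j=m}^{n-1}\frac{\mathbb E_{\mathbb Q}r_j}{j+1}.$$
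Inserting the first bound completes the proof, as $\gamma_\tau\ne1$. $\square$

**Theorem 3.3.** *Let $r=r^{[0]}$ with $\alpha\le0.215$, and put*
$$\rho_{m,T}=m^{-1/2}(1+T/m)^{\gamma-1}.$$
*For all $m\ge2$, $T\ge1$ and $z\in\mathbb R^m$, each of the quantities*
$$\sup_{\mathbb Q\in\mathcal Q_z}\mathbb E_{\mathbb Q}r_N\qquad\text{and}\qquad\sup_{\Lambda\in\mathcal L_T}|V(\Lambda)-v(\Lambda,\widehat F_z)|$$
*lies between $cD(\widehat F_z)\rho_{m,T}$ and $CJ(\widehat F_z)\rho_{m,T}$. Moreover,*
$$cD(F^*)\,\rho_{m,T}\le\sup_{\Lambda\in\mathcal L_T}\mathbb E^*|V(\Lambda)-v(\Lambda,F^*)|\le CJ(F^*)\,\rho_{m,T}.\tag{3.5}$$
*As $m\to\infty$, the error in (3.5) is $O(m^{-1/2})$ if and only if $T=O(m)$. It tends to zero if and only if $T=o\big(m^{1+1/(2\gamma-2)}\big)$.*

*Proof.* The upper bounds follow from Proposition 3.2, Lemma 2.4 and (3.1). For the lower bounds we apply Lemma 2.9 with $G_N=Nr_N$ and with $G_N(x)=\sum_ix_i$. We claim that in both cases
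$$g_n(1)\ge c\,(N/n)^\gamma,\qquad2\le n\le N.\tag{3.6}$$

Take $\psi$ from Lemma 2.8 with $\theta=\gamma$, and put
$$\omega_n=\frac{2q}{(\gamma-1)\sqrt n},\qquad\theta_n=\gamma(1-\omega_n),\qquad f_n(k)=\psi(k)-\omega_nk.$$
Choose $n_0$ so that $\theta_n\ge(1+\gamma)/2$ for $n\ge n_0$. For such $n$ we have $f_n(1)\ge1/2$. Since $\sqrt{1-x}\ge1-\sqrt x$ on $[0,1]$,
$$b(k)-qk/\sqrt n\le b_n(k)\le b(k)\le\gamma\psi(k).\tag{3.7}$$
Using $f_{n+1}\ge f_n$, (2.5) and (3.7), we obtain for $n\ge n_0$
$$\begin{aligned}\mathcal K_nf_{n+1}(k)\ge\mathcal K_nf_n(k)&=\Big(1+\frac\gamma n\Big)\psi(k)-\frac{b(k)-b_n(k)}n-\frac{\omega_nb_n(k)}n-\Big(1+\frac1n\Big)\omega_nk\\&\ge\Big(1+\frac{\theta_n}n\Big)\psi(k)-\Big(1+\frac{1+\gamma}{2n}\Big)\omega_nk\\&\ge\Big(1+\frac{\theta_n}n\Big)f_n(k).\end{aligned}$$
At the terminal time, Lemma 2.8(ii) and (3.7) give
$$(\gamma-\tfrac12)f_N(k)\le b(k)-qk/\sqrt N\le b_N(k)\le qk.$$
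Our two terminal conditions are $g_N=b_N$ and $g_N(k)=k$, so $g_N\ge cf_N$ in both cases. By backward induction,
$$g_n\ge cf_n\prod_{j=n}^{N-1}(1+\theta_j/j),\qquad n_0\le n\le N.$$
Since $\sum_j\omega_j/j<\infty$, this proves (3.6) for $n\ge n_0$. The remaining cases follow, with a smaller $c$, from $g_n(1)\ge(1-1/n)g_{n+1}(1)$ and $g_N(1)\ge1/2$.

Next, $D(F)$ is half the mean distance between two independent draws from $F$, so it is at most the standard deviation of $F$. Lemma 2.2 and (3.3) therefore give $\mathbb E_{\mathbb U}r_n\ge cD(\widehat F_z)/\sqrt n$. Let $\Sigma$ be the sum in (2.6). Keeping its first $\min(T,m)$ terms and using (3.6), we get
$$\Sigma\ge c\,\min(T,m)\,(N/m)^\gamma\,D(\widehat F_z)/\sqrt m.$$

For the radius, (2.6) gives $\sup_{\mathbb Q}\mathbb E_{\mathbb Q}r_N\ge\mathbb E_{\mathbb U}r_N+\Sigma/N$. The first term yields the required bound if $T\le m$, and the second does if $T>m$.

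For the value, take $\Lambda_0=T^{-1}\sum_{n=m+1}^Nz_n$, and let $\bar z$ be the historical mean. Then $v(\Lambda_0,\widehat F_z)=\mathbb E_{\mathbb U}\Lambda_0=\bar z$. Since $\min(T,m)/T\ge m/N$, (2.6) gives
$$V(\Lambda_0)\ge\bar z+\Sigma/T\ge\bar z+cD(\widehat F_z)\,\rho_{m,T}.\tag{3.8}$$
Taking expectations under $\mathbb P^*$ and using (3.1) proves the lower bound in (3.5). The last two assertions follow from the formula for $\rho_{m,T}$. $\square$

**Remark 3.4.** The lower bound also holds for the regret. Let $\mu$ be the mean of $F^*$, let $c$ be the constant in (3.8), and put $\Delta=cD(F^*)\rho_{m,T}/2$. Take $A=[0,1]$ and $\Lambda=a_m(\Lambda_0-\mu-\Delta)$, whose true optimal value is $-\Delta$. If $m\to\infty$ and $T/m\to\infty$, then $(\bar z-\mu)/\rho_{m,T}\to0$ and $D(\widehat F_m)\to D(F^*)$ in probability. By (3.8), the adaptive robust controller chooses $a_m=0$ with probability tending to one, and so forgoes $\Delta$.

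In contrast, the proof of Lemma 2.4 shows that robust control with the fixed ball $\mathcal C_m(z)$ has expected value error at most $(q+1)J(F^*)/\sqrt m$ at every horizon. The preference for the adaptive method suggested in [BC22, Section 2.4] thus fails for long horizons.

### 3.2 Corrected Radii

The reproduction number is dominated by small values of $k$, that is, by the extreme spacings of the sample. These spacings are asymptotically irrelevant for coverage, so they can be removed.

**Theorem 3.5.** *Let $r=r^{[\tau]}$ with $\alpha\le0.215$, and put*
$$\mathcal R^{[\tau]}=q\sum_{k>\tau}\frac1{\sqrt k\,(k+1)}.$$

*(i) For every fixed $\tau$, $\ \mathbb P^*(F^*\in\mathcal C_n(Z_{1:n}))\to1-\alpha$.*

*(ii) If $\mathcal R^{[\tau]}<1$, then $\mathbb E^*|V(\Lambda)-v(\Lambda,F^*)|\le CJ(F^*)/\sqrt m$ for all $m\ge2$, $T\ge1$ and $\Lambda\in\mathcal L_T$.*

*(iii) If $\mathcal R^{[\tau]}>1$, then for every nonconstant historical sample the value of the loss $T^{-1}\sum_{n=m+1}^N|z_n|$ tends to infinity with $T$.*

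*Proof.* (i) Take $B$ independent of the data, and put $H=\int|B(F^*(u))|\,du$. By [BGM99], the condition $J(F^*)<\infty$ implies that $\sqrt n\,W_1(\widehat F_n,F^*)$ converges in law to $H$. As the norm of a nonzero centered Gaussian vector in $L^1(\mathbb R)$, the variable $H$ has a continuous and strictly increasing distribution function on $[0,\infty)$.

Now $H_n^{[\tau]}$ is the integral of $|B(\widehat F_n(u))|$ over the set where $\tau<n\widehat F_n(u)<n-\tau$. Hence
$$\mathbb E|H_n^{[\tau]}-H|\le\int\Big[\big(\mathbb E^*|\widehat F_n-F^*|\big)^{1/2}+\min\big(\sqrt{F^*(1-F^*)},\sqrt{\tau/n}\big)\Big]du.$$
The right side tends to zero by dominated convergence, because $\mathbb E^*|\widehat F_n-F^*|\le2F^*(1-F^*)$. So the conditional quantile $\sqrt n\,r_n$ converges in probability to the $(1-\alpha)$-quantile of $H$. Slutsky's lemma gives (i).

(ii) Here $\gamma_\tau<1$. Apply Proposition 3.2, Lemma 2.4 and (3.1).

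(iii) For every large $n$, the urn has positive probability of containing more than $\tau$ copies of each of two distinct values. In that case $r_n>0$, so Theorem 2.10(i) applies. $\square$

Trimming controls the value. To control the regret as well, we give the extreme spacings reduced weights that keep the radius convex. Choose an integer $\tau\ge1$ such that $\overline{\mathcal R}:=q(2+\log\tau)/\sqrt\tau<1$, and define
$$\bar r_n(z)=\frac qn\sum_{i=1}^{n-1}h\Big(\frac{i(n-i)}n\Big)(z_{(i+1)}-z_{(i)}),\qquad h(x)=\min\big(\sqrt x,\ x/\sqrt\tau\big).$$
This radius depends only on $n$ and the empirical distribution, and it requires no simulation.

**Corollary 3.6.** *For $\alpha\le0.215$, the rule $\bar r$ has asymptotic coverage at least $1-\alpha$. For all $m\ge2$, $T\ge1$ and $\Lambda\in\mathcal L_T$, every control $\varphi^*$ from Lemma 2.3 satisfies*
$$\mathbb E^*\Lambda^{\varphi^*}-v(\Lambda,F^*)\le\frac{4(q+1)J(F^*)}{(1-\overline{\mathcal R})\sqrt m}.$$
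*The expected value error is at most half of this bound.*

*Proof.* If $2\tau<i<n-2\tau$, then $i(n-i)/n\ge\tau$. So $\bar r_n\ge r_n^{[2\tau]}$ by Lemma 3.1, and the coverage follows from Theorem 3.5(i).

The sequence $h_i=h(i(n-i)/n)$ is concave, with $h_0=h_n=0$ and $h_i=h_{n-i}$. Summation by parts gives
$$\bar r_n(z)=\frac qn\sum_{i=1}^n(h_{i-1}-h_i)z_{(i)},$$
with nondecreasing coefficients. By the rearrangement inequality, $\bar r_n$ is a maximum of linear forms. It is also even, so it is a seminorm. Thus (2.9) holds with $b=qh$, and
$$\mathcal R_b=\frac q{\sqrt\tau}\sum_{1\le k<\tau}\frac1{k+1}+q\sum_{k\ge\tau}\frac1{\sqrt k\,(k+1)}\le\overline{\mathcal R}.$$
Finally, $\bar r_n\le qJ(\widehat F_n)/\sqrt n$. By (3.1), Theorem 2.11 applies with $s=1/2$ and $C_0=(q+1)J(F^*)$. $\square$

### 3.3 Numerical Values

Table 1 lists rounded values of the constants, obtained by evaluating the series above. No proof depends on the table.

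| $\alpha$ | $q$ | $\mathcal R^{[0]}$ | $\gamma$ | $1+\frac1{2\gamma-2}$ | least $\tau$ with $\mathcal R^{[\tau]}<1$ |
|---|---|---|---|---|---|
| 0.10 | 1.645 | 3.06 | 2.083 | 1.46 | 10 |
| 0.05 | 1.960 | 3.65 | 2.395 | 1.36 | 15 |
| 0.01 | 2.576 | 4.79 | 3.007 | 1.25 | 26 |

**Table 1:** *Reproduction number, growth exponent, critical horizon exponent and required trimming for the bridge rule.*

A higher confidence level shortens the range of horizons on which the untrimmed method is consistent. At the level $\alpha=0.1$ used in [BC22], we have $\mathcal R^{[9]}\approx1.032$ and $\mathcal R^{[10]}\approx0.984$. So the value can still diverge after nine spacings are deleted at each end, while deleting ten gives the rate $m^{-1/2}$ at every horizon.
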